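# Counting the Local Minima of Group Cardinality Constrained Logistic Regression Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Solvers for logistic regression with a group cardinality constraint are justified by showing that their limits are local minima. We ask how many subjects are needed before the problem has a local minimum at all. Suppose that $r$ of $M$ groups, each containing $T$ measurements, are selected using $N$ subjects, and that $rT$ and $M/r$ tend to infinity. The answer is governed by the equation

$$N\,\mathrm{KL}\!\left(\tfrac{rT}{N}\,\big\|\,\tfrac12\right)=r\log\tfrac Mr .$$

The threshold is its root below $2rT$, or $rT$ if there is no such root. Below the threshold, with high probability there is no local minimum, for any feature distribution with a density. This bound is sharp whenever the labels are equally likely and half of the groups are independent Gaussian noise, whatever signal the other groups carry. In that setting we also determine the exponential growth rate of the number of local minima. When $\log(M/r)=O(T)$, the root above $2rT$ is the threshold for a global minimum to exist on Gaussian noise. Between the two thresholds there are many local minima, and none is global. The proofs rest on a general selection theorem for rotation invariant properties of Gaussian matrices.

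## 1. Introduction

Classifiers of medical image sequences are usually trained on few subjects and many measurements. One way to obtain an interpretable classifier is to group the measurements of each anatomical region across time and allow only a fixed number of groups to be used. Zhang et al. (2017) impose this constraint on logistic regression and apply the Penalty Decomposition (**PD**) method of Lu and Zhang (2013). They show that an accumulation point of PD with the full number of nonzero groups is a local minimum.

Existence of local minima is easy to take for granted. In sparse least squares, solving the problem on a fixed support produces one (Nikolova, 2013). The logistic loss, however, has no minimum on a support that separates the two cohorts (Albert and Anderson, 1984). A local minimum therefore requires a selection of regions that *fails* to separate them. In this article we determine when such selections appear and how many there are.

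For a single support with $d$ features, the question is well understood. Random labels cease to be separable at about $2d$ subjects (Wendel, 1962; Cover, 1965). Candès and Sur (2020) determine how a signal moves this threshold for Gaussian features, and Chardon et al. (2024) give finite-sample versions. Our question concerns the most exceptional of $\binom Mr$ dependent supports, so it requires more than the behavior of one support.

The closest work on feature selection is by Xu et al. (2025). For groups of size one, they use the non-rigorous replica method to estimate when the last separating support disappears, and they report that their replica symmetric solution is unstable in that range. They also note qualitatively that a small fraction of supports stops separating before Cover's threshold. To our knowledge, no sharp threshold or count has been proved for these non-separating supports, for any group size.

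We prove both. For short series, local minima appear at about $rT$ subjects, as early as dimension counting permits. For long series they do not appear until almost $2rT$. Unlike the threshold of Candès and Sur, ours does not depend on the signal. For series with $\log(M/r)=O(T)$, we also locate the threshold for a global minimum on noise.

The difficulty is to show that a union bound over supports is sharp. Cai et al. (2019) do so for extreme eigenvalues of small principal minors by constructing explicit events. We instead use rotation invariance to control the dependence between supports without computing it. The argument places no restriction on how fast $r$ grows, provided $r=o(M)$.

Section 2 states the results and outlines their derivation. Section 3 relates them to the cardiac study of Zhang et al. (2017), and Section 4 discusses their limits. The proofs are in the Appendix.

## 2. Local Minima of Sparse Group Logistic Regression

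### 2.1. The Model

The data are independent, identically distributed pairs $(Z^i,b_i)$, $i=1,\dots,N$, with features $Z^i\in\mathbb R^{M\times T}$ and labels $b_i\in\{-1,+1\}$. Each row of $Z^i$ is a *group*. With $\theta(y):=\log(1+e^{-y})$, the problem is to minimize

$$l_{avg}(v,W):=\frac1N\sum_{i=1}^N\theta\big(b_i\,(v+\mathrm{Tr}(W^{\mathsf T}Z^i))\big)\tag{1}$$

over $v\in\mathbb R$ and matrices $W\in\mathbb R^{M\times T}$ with at most $r$ nonzero rows. Let $X$ be the number of its local minimum points.

Put $d:=rT$. A *support* is a set $S$ of $r$ groups, and $z^i_S\in\mathbb R^d$ collects their measurements. Consider the margins $b_i(v+\langle w,z_S^i\rangle)$ for $(v,w)\in\mathbb R^{d+1}$. We call $S$

- *separating* if some $(v,w)$ makes all margins positive, and
- *overlapping* if only $(v,w)=0$ makes all margins nonnegative.

We use two assumptions.

**Assumption 1.** Given $b_i$, the matrix $Z^i$ has a density.

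**Assumption 2.** Both labels have probability $1/2$. There is a set of at least $M/2$ *null* groups that are nondegenerate Gaussian vectors and that, together with the label, are mutually independent.

Each null group may have its own mean and temporal covariance. The other groups may depend on the label in any way.

Under Assumption 1, local minimum points almost surely correspond one-to-one to overlapping supports. A global minimum exists exactly when all supports overlap (Lemma A.1).

### 2.2. Locating the Two Thresholds

All limits are taken along sequences with $d\to\infty$ and $M/r\to\infty$, and "whp" means with probability tending to one. Define

$$\Lambda:=r\log\frac Mr,\qquad I(N,d):=N\log2+d\log\frac dN+(N-d)\log\Big(1-\frac dN\Big).\tag{2}$$

Thus $I(N,d)=N\,\mathrm{KL}(d/N\,\|\,1/2)$. As a function of $N\ge d$, it is convex. It decreases from $d\log 2$ to $0$ on $[d,2d]$ and then increases to infinity. Write

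$$I_-:=I(\min\{N,2d\},d),\qquad I_+:=I(\max\{N,2d\},d).$$

Fix $\varepsilon\in(0,1)$. Our main result, Theorem A.9, has two parts. Under Assumption 1,

$$N\le d+1\ \text{ or }\ I_-\ge(1+\varepsilon)\Lambda\quad\Longrightarrow\quad X=0\ \text{ whp}.\tag{3}$$

Under Assumptions 1 and 2,

$$N\ge(1+\varepsilon)d\ \text{ and }\ I_-\le(1-\varepsilon)\Lambda\quad\Longrightarrow\quad \log X=\Lambda-I_-+o_{\mathbb P}(\Lambda).\tag{4}$$

Theorem A.10 treats global minima. Under both assumptions, and with $\log(M/r)=O(T)$, there is whp no global minimum if $I_+\le(1-\varepsilon)\Lambda$. If all groups are null and $I_+\ge(1+\varepsilon)\Lambda$, then whp there is one.

Let $[N_-,N_+]$ be the interval of real $N\ge d$ on which $I(N,d)\le\Lambda$. By convexity of $I$, these results give the following phases for Gaussian noise with $\log(M/r)=O(T)$. The boundaries are accurate to a factor $1+o(1)$.

| Number of subjects | Local minimum | Global minimum |
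|---|---|---|
| $N<N_-$ | none | none |
| $N_-<N<N_+$ | many | none |
| $N>N_+$ | one per support | exists |

The threshold $N_-$ is valid for every $T$ and in the presence of signal. It equals $rT$ exactly when $T\le\log_2(M/r)$. When $T/\log(M/r)\to\infty$, expanding Eq. (2) gives

$$N_\pm=2rT\pm(2+o(1))\,r\sqrt{T\log(M/r)},$$

and the theorems locate both transitions on this finer scale.

Eq. (3) follows from a union bound and an inequality of Wagner and Welzl (2001). The matching existence statements take three steps.

**Step 1 - Select groups close to a rare event.** Let $\mathcal E$ be a set of $N\times d$ matrices that is invariant under right multiplication by orthogonal matrices and has Gaussian measure at least $e^{-(1-\varepsilon)\Lambda}$. If $N+\Lambda=O(d)$, Theorem A.3 finds $r$ of the $M$ Gaussian blocks whose concatenation is within distance $o(\sqrt\Lambda)$ of $\mathcal E$. Rotation invariance prevents any $j$ blocks from carrying much more than a fraction $j/r$ of the information about the event. This is the bound that a second moment argument needs.

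**Step 2 - Make the event robust.** A matrix close to an overlapping one need not overlap. Lemma A.6 shows that the property can be made to survive perturbations of order $s/\sqrt d$, at the price of shifting the dimensions in Wendel's formula by $O(s)$. Taking $s$ to be a small multiple of $\sqrt{\Lambda d}$ absorbs the error of Step 1 and changes the exponent by only a small multiple of $\Lambda$.

**Step 3 - Restore the intercept and count.** The selected support admits many nonnegative weightings of the subjects that cancel its signed features. Two of these rule out separation with an intercept (Lemma A.8). Applying this existence result to smaller pools of groups gives Eq. (4).

### 2.3. Consequences for Penalty Decomposition

For each $\varrho>0$, PD applies Block Coordinate Descent (**BCD**) to

$$q_\varrho(v,Y,W)=l_{avg}(v,Y)+\tfrac\varrho2\|W-Y\|_F^2,$$

where $Y$ is unconstrained and $W$ has at most $r$ nonzero rows. At a block coordinate minimum, $W$ agrees with $Y$ on some support $S$. The derivatives of $l_{avg}$ at $(v,Y)$ in $v$ and in the rows of $S$ then vanish. This is impossible if $S$ separates, because the derivative along a separator is negative.

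In the regime of Eq. (3), therefore, whp no $q_\varrho$ has a block coordinate minimum. By Lemma A.2 of Zhang et al. (2017), exact BCD then has no accumulation point, so its iterates leave every bounded set. Between $N_-$ and $N_+$, any local minimum that PD reaches has positive loss, while the infimum of Eq. (1) is zero.

## 3. Relating the Thresholds to the Classification of Tetralogy of Fallot

Zhang et al. (2017) describe each of 82 subjects by at least 3360 volume scores and retain at least 5% of the groups. Thus $d\ge168>N$ in all of these configurations. If the scores are in general position, every support separates and Eq. (1) has no local minimum. This conclusion needs only Lemma A.1. It is consistent with the many settings for which they report perfect training accuracy. It does not affect their test accuracies, but it means that the finite weights they obtain depend on the stopping rule.

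The theorems show how far this behavior extends when subjects outnumber selected measurements. The ratios $N_\pm/d$ depend only on $\log(M/r)/T$:

| $\log(M/r)/T$ | $0.01$ | $0.1$ | $0.3$ | $\log 2$ |
|---|---|---|---|---|
| $N_-/d$ | 1.81 | 1.46 | 1.19 | 1 |
| $N_+/d$ | 2.21 | 2.74 | 3.41 | 4.40 |

With $T=30$ and $r/M=5\%$, the formulas place the first local minima at about 44 subjects per selected region. Some selection of noise regions fits the labels perfectly up to about 82 subjects per selected region. These numbers evaluate asymptotic formulas and are not finite-sample guarantees.

## 4. Conclusion

We determined the sample size at which group cardinality constrained logistic regression acquires local minima, and the growth rate of their number. For long series of noise, the other root of the same equation determines when it acquires a global minimum.

The existence results use independent Gaussian null groups, equally likely labels, and $M/r\to\infty$. They do not resolve the range $d+2\le N\le(1+o(1))d$ when $N_-=d$. We have not located the global threshold in the presence of signal or when $T=o(\log(M/r))$. The proof also gives no efficient way to find a local minimum for $N_-<N<2d$, where overlapping supports are rare.

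## Appendix A

A *Gaussian matrix* has independent standard normal entries. We write $G_{n,k}$ for one of size $n\times k$ and $\gamma$ for its law. Distances between matrices are Frobenius distances. The width of a bounded set $A$ is $\omega(A):=\mathbb E\sup_{x\in A}\langle g,x\rangle$, with $g$ a standard Gaussian vector. $B_n$ denotes a Binomial$(n,1/2)$ variable. Constants $C,c>0$ may change between occurrences.

We use the following published results. For (F1), (F3) and the Efron–Stein inequality, see Boucheron et al. (2013).

- **(F1)** A 1-Lipschitz function of a Gaussian matrix exceeds its mean by $t$ with probability at most $e^{-t^2/2}$. The same bound holds for the lower tail.
- **(F2)** (Gordon, 1985) For a Gaussian matrix $Y$ with $k$ rows and a bounded set $A$, we have $\mathbb E\sup_{x\in A}\|Yx\|\le\omega(A)+\sqrt k\sup_{x\in A}\|x\|$. For compact sets $A,A'$ of unit vectors, $\mathbb E\min_{x\in A}\max_{y\in A'}\langle Yx,y\rangle\ge\omega(A')-\omega(A)$.
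- **(F3)** (Sudakov's inequality) A bounded set $A$ contains an $\eta$-net of size at most $\exp(C\omega(A)^2/\eta^2)$.
- **(F4)** (Meckes, 2019, Theorem 5.17) For $d\ge3$, an $L$-Lipschitz function of a uniform element of $SO(d)$ exceeds its mean by $t$ with probability at most $e^{-cdt^2/L^2}$.
- **(F5)** (Finner, 1992) On a product probability space, let $f_a\ge0$ depend only on the coordinates in $J_a$. If every coordinate lies in exactly $j$ of the sets $J_a$, then $\mathbb E\prod_af_a^{1/j}\le\prod_a(\mathbb Ef_a)^{1/j}$.
- **(F6)** (Wendel, 1962; Wagner and Welzl, 2001) The convex hull of $N$ independent points with a common density on $\mathbb R^d$ contains the origin with probability at most $\mathbb P(B_{N-1}\ge d)$. Equality holds if the density is symmetric about the origin.
- **(F7)** (Zubkov and Serov, 2013) For $0<j<n$, both $\mathbb P(B_n\le j)$ and $\mathbb P(B_n\ge j)$ are at least $\Phi(-\sqrt{2I(n,j)})$, where $\Phi$ is the standard normal distribution function.

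### Lemma A.1

*Under Assumption 1, the following hold almost surely.*

1. *Every support is either separating or overlapping, and all are separating if $N\le d+1$.*
2. *$X$ equals the number of overlapping supports.*
3. *Eq. (1) has a global minimum if and only if all supports overlap.*

**Proof.** Fix $S$ and put $a_i:=b_i(1,z_S^i)$. Almost surely, any $\min\{N,d+1\}$ of these vectors are linearly independent. In particular, $S$ separates if $N\le d+1$. If $x\neq0$ satisfies $\langle a_i,x\rangle\ge0$ for all $i$, then the vectors $a_i$ giving equality are linearly independent. Choose $y$ having inner product one with each of them. Then $x+ty$ separates for small $t>0$. This proves the first claim.

A local minimum point of Eq. (1) is a local minimum of the loss restricted to any support containing its nonzero rows. On a separating support there is none, since the loss strictly decreases along a separator. On an overlapping support, the restricted loss is coercive and strictly convex, so it has a unique minimizer.

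This minimizer almost surely has $r$ nonzero rows. If its row $j$ vanished, it would also minimize the loss on $S\setminus\{j\}$. By strict convexity of $\theta$, its margins $y_i$ would then be determined by the labels and the groups in $S\setminus\{j\}$. Stationarity in row $j$ would require $\sum_i\theta'(y_i)b_iz^i_{\{j\}}=0$. This is a nontrivial linear condition on group $j$, so it has probability zero by Fubini's theorem.

Feasible points near a point with $r$ nonzero rows have the same support. Each restricted minimizer is therefore a local minimum of Eq. (1), which proves the second claim.

If some support separates, the infimum is zero and is not attained. Otherwise the best restricted minimizer is a global minimum. ∎

### Lemma A.2

*Suppose Assumption 1 holds. If $d\le N\le2d$, then $\mathbb EX\le e^{\Lambda+r-I(N,d)}$. If $N\ge2d$ and the labels are uniform and independent of the features, then some support separates with probability at most $2e^{\Lambda+r-I(N,d)}$.*

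**Proof.** There are $\binom Mr\le e^{\Lambda+r}$ supports. If $S$ overlaps, the origin lies in the convex hull of the points $b_iz_S^i$. By (F6) and Chernoff's bound, this has probability at most $\mathbb P(B_N\ge d)\le e^{-I(N,d)}$.

In the second case, the formula of Cover (1965) gives $\mathbb P(S\text{ separates})=\mathbb P(B_{N-1}\le d)$. This is at most $2\mathbb P(B_N\le d)\le2e^{-I(N,d)}$. ∎

Call a set $\mathcal E\subset\mathbb R^{N\times d}$ *invariant* if $\mathcal EU=\mathcal E$ for all $U\in O(d)$. The next proof borrows two devices. Truncating marginal densities in a second moment is the method of the multivariate covering lemma (El Gamal and Kim, 2011). Amplifying a small success probability by concentration goes back to Frieze (1990).

### Theorem A.3

*Let $d=rT\ge3$, let $m$ be an integer, and let $r\le H\le r\log m$. Suppose $\mathcal E\subset\mathbb R^{N\times d}$ is an invariant Borel set with $\gamma(\mathcal E)\ge e^{-H}$. Put*

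$$\kappa:=1+\frac{N+H}{d},\qquad \rho:=(H^2r\kappa)^{1/6}.$$

*Take $rm$ independent Gaussian $N\times T$ blocks, and let $G_S$ be the concatenation of a set $S$ of $r$ of them. There is an absolute constant $C$ such that, for all $t>0$,*

$$\mathbb P\Big(\min_S\operatorname{dist}(G_S,\mathcal E)>C\rho+t\Big)\le e^{-t^2/2}.$$

**Proof.** Set $\beta:=H/\rho$, so that $\beta\sqrt{r\kappa}=\rho^2\ge r$. Define

$$f(G):=\frac{e^{-\beta\operatorname{dist}(G,\mathcal E)}}{\int e^{-\beta\operatorname{dist}(\cdot,\mathcal E)}\,d\gamma}\le e^{H-\beta\operatorname{dist}(G,\mathcal E)}.\tag{A.1}$$

The probability measure $\nu:=f\gamma$ is invariant and satisfies $\nu\le e^H\gamma$. For $J\subset\{1,\dots,r\}$, let $f_J$ be obtained from $f$ by integrating out the blocks outside $J$ under their Gaussian law. Then $\int f_J\,d\gamma=1$, and $\log f_J$ is $\beta$-Lipschitz.

We first bound $\log f_J$ on average over rotations. Let $U$ be uniform on $SO(d)$ and let $|J|=j$ with $0<j<r$. The quantity

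$$\mu_j(G):=\mathbb E_U\log f_J(GU)$$

depends on $J$ only through $j$. Indeed, $f$ is symmetric in the blocks, and any $jT$ columns of $U$ form a uniform orthonormal frame. Let $J_1,\dots,J_r$ be the cyclic intervals of length $j$. Jensen's inequality, invariance of $\gamma$, and (F5) give

$$\int e^{(r/j)\mu_j}\,d\gamma\le\mathbb E_U\int\prod_{a=1}^rf_{J_a}(GU)^{1/j}\,d\gamma(G)\le1.$$

Markov's inequality and $\nu\le e^H\gamma$ now imply $\nu(\mu_j>jH/r+3r)\le e^{-3r}$.

Combining this with (F1), (F2) and Eq. (A.1), each of the following three conditions fails with $\nu$-probability at most $e^{-3}$:

$$\mu_j(G)\le\frac{jH}r+3r\ \text{ for all }0<j<r,\qquad \|G\|_{op}\le C\sqrt{\kappa d},\qquad \operatorname{dist}(G,\mathcal E)\le\frac{H+3}\beta\le4\rho.$$

Fix $G$ satisfying all three. The map $U\mapsto\log f_J(GU)$ is $C\beta\sqrt{\kappa d}$-Lipschitz. By (F4), it exceeds $\mu_j(G)+C\beta\sqrt{r\kappa}$ with probability at most $e^{-4r}$, for a large enough $C$. A union bound over $J$ costs at most $2^re^{-4r}\le e^{-3}$. Also $f_\emptyset=1$ and $f\le m^r$. Since $GU$ has law $\nu$ when $G$ does, the set

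$$A:=\big\{G:\ \operatorname{dist}(G,\mathcal E)\le4\rho,\ \ f_J(G)\le m^{|J|}e^{C\rho^2}\text{ for all }J\big\}$$

satisfies $\nu(A)\ge1-4e^{-3}\ge1/2$.

Split the given blocks into $r$ pools of size $m$. Let

$$\Psi:=\sum_S(f\mathbf 1_A)(G_S),$$

where $S$ takes one block from each pool, in pool order. Then $\mathbb E\Psi\ge m^r/2$. If $S$ and $S'$ agree exactly in the pools indexed by $J$, conditioning on $G_S$ gives

$$\mathbb E\big[(f\mathbf 1_A)(G_S)\,(f\mathbf 1_A)(G_{S'})\big]\le\int_Af\,f_J\,d\gamma\le m^{|J|}e^{C\rho^2}.$$

There are at most $m^{2r-|J|}$ such pairs. Hence $\mathbb E\Psi^2\le2^rm^{2r}e^{C\rho^2}$, and the Cauchy–Schwarz inequality gives $\mathbb P(\Psi>0)\ge e^{-C\rho^2}$.

The function $D:=\min_S\operatorname{dist}(G_S,\mathcal E)$ is 1-Lipschitz in the blocks, and we have shown that $\mathbb P(D\le4\rho)\ge e^{-C\rho^2}$. The lower tail in (F1) forces $\mathbb ED\le C\rho$. The upper tail completes the proof. ∎

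The next two lemmas are variants of the escape theorem of Gordon (1988), adapted to events of exponentially small probability. For convex cones, related bounds follow from Amelunxen et al. (2014).

### Lemma A.4

*For every $K\ge1$ there is $\eta\in(0,1)$ with the following property. Let $\Omega$ be a compact set of unit vectors and $Y$ a Gaussian matrix with $s\ge1$ rows. If $\mathbb P(\Omega\cap\ker Y\ne\emptyset)\ge e^{-Ks}$, then $\omega(\Omega)\ge\eta\sqrt s$.*

**Proof.** Suppose $\omega(\Omega)<\eta\sqrt s$. By (F3), $\Omega$ contains an $\eta$-net of size at most $e^{Cs}$. The set of differences $y=x-x'$ with $x,x'\in\Omega$ and $\|y\|\le\eta$ has width at most $2\eta\sqrt s$. By (F1) and (F2), outside an event of probability $e^{-(K+1)s}$, all these differences satisfy

$$\|Yy\|\le a\sqrt s,\qquad a:=\eta\,(3+\sqrt{2K+2}).$$

If in addition $\ker Y$ meets $\Omega$, some net point $x'$ has $\|Yx'\|\le a\sqrt s$. For a fixed unit vector and $a<1$, this has probability at most $(a\sqrt e)^s$. For small $\eta$, the total probability is therefore at most $2e^{-(K+1)s}<e^{-Ks}$, a contradiction. ∎

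### Lemma A.5

*Let $K,R\ge1$, let $k:=\lceil200(K+1)\rceil$, and let $s$ exceed a suitable absolute constant. Let $q\ge0$ be a random continuous function on a compact set $\Omega$ of unit vectors. Let $Q$ and $Y$ be Gaussian matrices with $k$ and $s$ rows, with $q,Q,Y$ independent. Suppose that*

$$\mathbb P\big(\|Qx\|\le R\,q(x)\text{ for all }x\in\Omega\big)\ge p\ge e^{-Ks}.$$

*Then, with $\delta:=\sqrt s/(10R)$,*

$$\mathbb P\big(q(x)^2+\|(Yx)_+\|^2\ge\delta^2\text{ for all }x\in\Omega\big)\ge p/4.$$

**Proof.** Let $\Omega':=\{x\in\Omega:q(x)\le\delta\}$. On the event in the hypothesis, every row $g$ of $Q$ satisfies $\sup_{x\in\Omega'}\langle g,x\rangle\le\sqrt s/10$. If $\omega(\Omega')>\sqrt s/5$, then by (F1) this has conditional probability at most $e^{-ks/200}\le p/2$ given $q$. Thus, with probability at least $p/2$, the set $\Omega'$ is empty or has width at most $\sqrt s/5$.

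Condition on such a $q$, with $\Omega'$ nonempty. The nonnegative unit vectors of $\mathbb R^s$ have width $(2^{-1/2}+o(1))\sqrt s\ge\sqrt s/2$. By (F2),

$$\mathbb E\min_{x\in\Omega'}\|(Yx)_+\|\ge 3\sqrt s/10.$$

By (F1), this minimum is at least $\sqrt s/10\ge\delta$ with probability at least $1/2$. Outside $\Omega'$ we already have $q>\delta$. ∎

We measure overlap and separation of a matrix by

$$\operatorname{ov}(G):=\min_{\|w\|=1}\|(Gw)_+\|,\qquad \operatorname{sep}(G):=\min_{\lambda\ge0,\ \|\lambda\|=1}\|G^{\mathsf T}\lambda\|.$$

Both functions are 1-Lipschitz and unchanged by $G\mapsto GU$ for orthogonal $U$. By Gordan's alternative, $\operatorname{sep}(G)>0$ if and only if $Gw>0$ for some $w$. In particular, $\operatorname{ov}(G)>0$ implies $\operatorname{sep}(G)=0$. For a Gaussian matrix, exactly one of the two is positive almost surely, by the argument in Lemma A.1. Thus (F6) gives

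$$\mathbb P(\operatorname{ov}(G_{N,d})>0)=\mathbb P(B_{N-1}\ge d),\qquad \mathbb P(\operatorname{sep}(G_{N,d})>0)=\mathbb P(B_{N-1}\le d-1).\tag{A.2}$$

### Lemma A.6

*For every $K\ge1$ there are $c>0$ and $s_0$ such that the following hold for all integers $N\ge1$ and $s_0\le s\le d$.*

1. *If $p:=\mathbb P(\operatorname{ov}(G_{N,d+s})>0)\ge e^{-Ks}$, then $\mathbb P(\operatorname{ov}(G_{N+s,d})\ge cs/\sqrt d)\ge p/16$.*
2. *If $p:=\mathbb P(\operatorname{sep}(G_{N,d})>0)\ge e^{-Ks}$, then $\mathbb P(\operatorname{sep}(G_{N,d+2s})\ge cs/\sqrt d)\ge p/16$.*

**Proof.** Take $\eta$ and $k$ from Lemmas A.4 and A.5, with $K+2$ in place of $K$, and put $a:=\eta\sqrt s/2$. Choose $s_0>k$ large. Suppose a compact set $\Omega$ of unit vectors has width at least $\eta\sqrt s$, and $Q$ is a Gaussian matrix with $k$ rows. By (F1) and (F2), with probability at least $3/4$,

$$\max_{x\in\Omega}\langle u,Qx\rangle\ge a\|u\|\quad\text{for all }u\in\mathbb R^k.\tag{A.3}$$

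If $Q$ has $n\ge s$ columns, then $\|Q\|_{op}\le3\sqrt n$ with probability at least $3/4$. For such $n$ we write $Q=(QQ^{\mathsf T})^{1/2}V$, where $V$ has orthonormal rows.

*Part 1.* Write $G=G_{N,d}=[G_1\,|\,G_0]$, where $G_1$ has $k$ columns, and set

$$\Omega:=\{\lambda\ge0:\|\lambda\|=1,\ G_0^{\mathsf T}\lambda=0\}.$$

Let $Y$ be an independent Gaussian $s\times N$ matrix. If $\operatorname{ov}([G\,|\,Y^{\mathsf T}])>0$, then $\Omega$ meets $\ker Y$, so the latter event has probability at least $p$. With probability at least $p/2$ over $G_0$, its conditional probability is at least $p/2$. Lemma A.4 then gives $\omega(\Omega)\ge\eta\sqrt s$.

Apply Eq. (A.3) to $G_1^{\mathsf T}$. With probability at least $3p/8$, every $w=(u,w_0)$ satisfies

$$\|(Gw)_+\|\ge\max_{\lambda\in\Omega}\langle\lambda,G_1u\rangle\ge a\|u\|.$$

By invariance, the same probability bound holds with $\|u\|$ replaced by $\|Vw\|$, for any fixed $V$ with $k$ orthonormal rows. Take $V$ from an independent Gaussian $k\times d$ matrix $Q$. With probability at least $9p/32\ge p/4$,

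$$\|Qw\|\le R\,\|(Gw)_+\|\quad\text{for all }w,\qquad R:=3\sqrt d/a\ge1.$$

Apply Lemma A.5 on the unit sphere with $q(w)=\|(Gw)_+\|$. It shows that appending $s$ Gaussian rows to $G$ gives $\operatorname{ov}\ge\eta s/(60\sqrt d)$ with probability at least $p/16$.

*Part 2.* Put $n:=d+s$ and write $G=G_{N,n}=[G_1\,|\,G_0]$, where $G_1$ again has $k$ columns. Set

$$\Omega:=\{x:\|x\|=1,\ Gx\ge0\}.$$

The restriction of $G$ to the kernel of an independent Gaussian $s\times n$ matrix is a Gaussian $N\times d$ matrix. That kernel therefore meets $\Omega$ with probability at least $p$. As in Part 1, $\omega(\Omega)\ge\eta\sqrt s$ with probability at least $p/2$.

For an independent Gaussian $k\times n$ matrix $Q$, Eq. (A.3) and $\|Q\|_{op}\le3\sqrt n$ hold together with probability at least $p/4$. Substituting $(QQ^{\mathsf T})^{-1/2}u$ for $u$ gives

$$\max_{x\in\Omega}\langle u,Vx\rangle\ge\|u\|/R\quad\text{for all }u,\qquad R:=3\sqrt n/a.$$

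By invariance, the probability of this last event is unchanged if $V$ is the projection onto the first $k$ coordinates. On that event, the projection of the convex hull of $\Omega$ contains the ball of radius $1/R$. So for each unit vector $u$ there is $w$ with $\|w\|\le1$ and $G_1u/R+G_0w\ge0$. Taking inner products with $\lambda\ge0$ and optimizing over $u$ yields

$$\|G_1^{\mathsf T}\lambda\|\le R\,\|G_0^{\mathsf T}\lambda\|\quad\text{for all }\lambda\ge0.$$

Apply Lemma A.5 on the nonnegative unit vectors, with $q(\lambda)=\|G_0^{\mathsf T}\lambda\|$ and $G_1^{\mathsf T}$ as the matrix with $k$ rows. Appending $s$ Gaussian columns to $G_0$ gives $\operatorname{sep}\ge\eta s/(60\sqrt{2d})$ with probability at least $p/16$. The resulting matrix has $d+2s-k$ columns, and further columns cannot decrease $\operatorname{sep}$. ∎

### Lemma A.7

*Fix $\varepsilon\in(0,1)$ and $\Gamma\ge2$. Suppose that $L\to\infty$ and*

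$$(1+\varepsilon)d\le N\le\Gamma d,\qquad L\le\Gamma d,\qquad I(N,d)\le(1-\varepsilon)L.$$

*There are $\tau>0$ and $K\ge1$, depending only on $\varepsilon$ and $\Gamma$, such that $s:=\lfloor\tau\sqrt{Ld}\rfloor$ eventually satisfies $\sqrt d\le s\le d/4$ and*

$$\min\{\mathbb P(B_n\ge j),\ \mathbb P(B_n\le j)\}\ge e^{-(1-\varepsilon/3)L}\ge e^{-Ks}$$

*for all integers $n,j$ with $|n-N|\le3s$ and $|j-d|\le3s$.*

**Proof.** We have $\sqrt{I(n,j)}=\sqrt n\,\zeta(j/n)$, where $\zeta(x)^2=\log2+x\log x+(1-x)\log(1-x)$. This function is smooth on $(0,1)$, and its only zero is a double zero at $1/2$. Hence $\zeta$ is Lipschitz on compact subintervals. For small $\tau$, all the ratios $j/n$ lie in one such interval, so

$$\big|\sqrt{I(n,j)}-\sqrt{I(N,d)}\big|\le C(\varepsilon,\Gamma)\,s/\sqrt d\le C(\varepsilon,\Gamma)\,\tau\sqrt L.$$

Decreasing $\tau$ ensures that $I(n,j)\le(1-\varepsilon/2)L$ and $s\le d/4$. The first tail bound follows from (F7). Eventually we also have $s\ge\sqrt d$ and $L\le\sqrt{\Gamma Ld}\le2\sqrt\Gamma\,s/\tau$, which gives the second. ∎

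An invertible affine change of coordinates within a group does not affect overlap or separation. We may therefore take the null groups to be standard Gaussian. For a null group $j$, form the $N\times T$ block with rows $b_iz^i_{\{j\}}$. These blocks are independent Gaussian matrices, and by symmetry they are independent of $b=(b_1,\dots,b_N)$. On a support $S$ of null groups, the vector of margins is $vb+G_Sw$.

### Lemma A.8

*Suppose Assumption 2 holds with all $M$ groups null. If $(1+\varepsilon)d\le N\le2d$ and $I(N,d)\le(1-\varepsilon)\Lambda$ for a fixed $\varepsilon>0$, then whp some support overlaps.*

**Proof.** We may assume $\varepsilon<1/4$. By passing to subsequences, it suffices to treat $T\to\infty$ and bounded $T$.

Suppose first that $T\to\infty$, and put $L:=\min\{\Lambda,d\}$. Then $L/r\to\infty$. Since $I(N,d)\le d\log2$, we have $I(N,d)\le(1-\varepsilon)L$. Take $s$ and $K$ from Lemma A.7. By Eq. (A.2),

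$$p:=\mathbb P(\operatorname{ov}(G_{N-s,d+2s})>0)\ge e^{-(1-\varepsilon/3)L}\ge e^{-Ks}.$$

Part 1 of Lemma A.6 gives $\mathbb P(\operatorname{ov}(G_{N,d+s})\ge\delta)\ge p/16$, where $\delta=c\sqrt L$ and $c$ depends only on $\varepsilon$. With $Y$ a Gaussian $s\times N$ matrix, define

$$\mathcal E:=\big\{G\in\mathbb R^{N\times d}:\ \mathbb P_Y\big(\operatorname{ov}([G\,|\,Y^{\mathsf T}])\ge\delta\big)\ge p/32\big\}.$$

This set is invariant, and eventually $\gamma(\mathcal E)\ge p/32\ge e^{-H}$ for $H:=(1-\varepsilon/4)L$. With $m:=\lfloor M/r\rfloor$, we eventually have $r\le H\le r\log m$. Moreover $\kappa\le4$, so $\rho=o(\sqrt L)$. Theorem A.3 with $t=\delta/2$ shows that whp some $S$ has $\operatorname{dist}(G_S,\mathcal E)<\delta$.

Condition on the blocks and take the first such $S$. Since $\operatorname{ov}$ is 1-Lipschitz,

$$\mathbb P_Y\big(\operatorname{ov}([G_S\,|\,Y^{\mathsf T}])>0\big)\ge p/32.$$

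Thus $\operatorname{ov}(G_S)>0$. By Lemma A.4 with $K+4$ in place of $K$, the set

$$\Omega:=\{\lambda\ge0:\|\lambda\|=1,\ G_S^{\mathsf T}\lambda=0\}$$

has width at least $\eta\sqrt s$.

The vector $b$ is still uniform on $\{-1,1\}^N$. Let $F(x):=\max_{\lambda\in\Omega}\langle x,\lambda\rangle$. The convex function $y\mapsto\mathbb EF(y_1b_1,\dots,y_Nb_N)$ attains its maximum over $[-1,1]^N$ at a vertex, where it equals $\mathbb EF(b)$. By homogeneity,

$$\eta\sqrt s\le\mathbb EF(g)\le\mathbb E\|g\|_\infty\;\mathbb EF(b)\le\sqrt{2\log(2N)}\;\mathbb EF(b).$$

Since $s\ge\sqrt d$ and $N\le2d$, we get $\mathbb EF(b)\to\infty$. Flipping $b_i$ decreases $F(b)$ by at most $2\lambda_i$, where $\lambda$ is a maximizer. The Efron–Stein inequality thus gives $\operatorname{Var}F(b)\le4$. Hence whp $F(b)>0$ and $F(-b)>0$, so there are $\lambda^+,\lambda^-\in\Omega$ with $\langle b,\lambda^+\rangle>0>\langle b,\lambda^-\rangle$.

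If $vb+G_Sw\ge0$, taking inner products with $\lambda^+$ and $\lambda^-$ forces $v=0$. Then $\operatorname{ov}(G_S)>0$ forces $w=0$. So $S$ overlaps.

Now suppose that $T$ is bounded, so $r\to\infty$. Choose integers $h\to\infty$ with $h=o(r)$ and $h=o(\log(M/r))$. Merge the groups $h$ at a time, and put

$$T':=hT,\qquad M':=\lfloor M/h\rfloor,\qquad r':=\lceil r/h\rceil.$$

Then $d\le d':=r'T'=(1+o(1))d$ and $M'/r'\sim M/r$. Furthermore, $I(N,d')\le d'\log2=o(r'\log(M'/r'))$. The first case, with $\varepsilon/2$, yields an overlapping collection of $r'h\ge r$ original groups. Any $r$ of them form an overlapping support. ∎

### Theorem A.9

*Let $d\to\infty$ and $M/r\to\infty$, fix $\varepsilon\in(0,1)$, and suppose Assumption 1 holds.*

1. *If $N\le d+1$ or $I_-\ge(1+\varepsilon)\Lambda$, then whp Eq. (1) has no local minimum.*
2. *If Assumption 2 also holds, $N\ge(1+\varepsilon)d$, and $I_-\le(1-\varepsilon)\Lambda$, then whp $X>0$, and $\log X=\Lambda-I_-+o_{\mathbb P}(\Lambda)$.*

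**Proof.** Note that $r=o(\Lambda)$. Part 1 follows from Lemmas A.1 and A.2. The upper bound in Part 2 follows from Lemma A.2 and Markov's inequality when $N\le2d$, and from $X\le\binom Mr$ otherwise.

For the lower bound, keep only the first $\min\{N,2d\}$ subjects. A support that overlaps for them overlaps for all subjects. Fix $0<\alpha<\varepsilon/2$ and set

$$M':=\big\lceil r\,e^{(I_-+\alpha\Lambda)/r}\big\rceil,\qquad \Lambda':=r\log(M'/r).$$

Then $M'/r\to\infty$, and eventually $M'\le M/2$. Also $I_-+\alpha\Lambda\le\Lambda'\le I_-+\alpha\Lambda+r$ and $\Lambda'\le\Lambda$, so $I_-\le(1-\alpha)\Lambda'$.

By Lemma A.8, each set of $M'$ null groups contains an overlapping support with the same probability $1-o(1)$. By Markov's inequality, whp at least half of these sets contain one. If there are $M_0\ge M/2$ null groups, a given null support lies in a fraction $\binom{M'}r/\binom{M_0}r\le(2M'/M)^r$ of the sets. Therefore, whp,

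$$X\ge\frac12\Big(\frac M{2M'}\Big)^r\ge\exp\big(\Lambda-I_--\alpha\Lambda-Cr\big).$$

Since $\alpha$ can be arbitrarily small, Part 2 follows. ∎

### Theorem A.10

*Let $d\to\infty$ and $M/r\to\infty$, fix $\varepsilon\in(0,1)$, and suppose Assumption 1 holds.*

1. *If Assumption 2 holds, $\log(M/r)=O(T)$, and $I_+\le(1-\varepsilon)\Lambda$, then whp some support of null groups separates, and Eq. (1) has no global minimum.*
2. *If the labels are uniform and independent of the features, and $I_+\ge(1+\varepsilon)\Lambda$, then whp all supports overlap, and Eq. (1) has a global minimum.*

**Proof.** Part 2 follows from Lemmas A.1 and A.2.

For Part 1, adding subjects only makes separation harder, so we may assume $N\ge2d$. We have $\Lambda=O(d)$, and $I(N,d)\le\Lambda$ then forces $N=O(d)$. Apply Lemma A.7 with $L=\Lambda$. By Eq. (A.2),

$$p:=\mathbb P(\operatorname{sep}(G_{N,d-2s})>0)\ge e^{-(1-\varepsilon/3)\Lambda}\ge e^{-Ks}.$$

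By Part 2 of Lemma A.6, there is a constant $c>0$ such that the invariant set $\mathcal E:=\{G:\operatorname{sep}(G)\ge c\sqrt\Lambda\}$ has measure at least $p/16$. Eventually this is at least $e^{-H}$, where $H:=(1-\varepsilon/4)\Lambda$.

Apply Theorem A.3 to the null groups, with $m:=\lfloor M/(2r)\rfloor$. Eventually $r\le H\le r\log m$, and $\kappa=O(1)$ gives $\rho=o(\sqrt\Lambda)$. Thus whp some $G_S$ lies at distance less than $c\sqrt\Lambda$ from $\mathcal E$. It satisfies $\operatorname{sep}(G_S)>0$, so $S$ separates. Lemma A.1 completes the proof. ∎
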